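\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cs}{c_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Recovery of 1-D Signals with a Few Zero Entries from Noisy Fourier Magnitudes: A Sharp Precision Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-dimensional signal typically shares its autocorrelation with exponentially many others, and yet a single vanishing entry makes almost every signal uniquely recoverable. In this work, we ask how accurately the autocorrelation must be measured for this uniqueness to be of use. For a real Gaussian signal of length $n+1$ with $m$ zero entries, the answer is $(\cs+o(1))\,n/m$ bits per measurement. The constant $\cs\in(0,1/2]$ is the entropy per sample of white noise given its autocorrelation. Below this precision, for $m=o(n/\log n)$, no estimator comes close to the signal, even if it is told where the zeros are. Above it, the signal can be recovered stably without this knowledge, for $m=o(\sqrt{n/\log n})$ and every pattern of zeros that keeps a distance $30m$ from the two ends.
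\end{abstract}

\section{Introduction}

Detectors in crystallography, astronomy and optics record the magnitude of a Fourier transform, which carries the same information as the autocorrelation. In one dimension this does not determine the signal, since zeros of the $z$-transform can be reflected in the unit circle without changing the data. The survey \cite{survey} describes the priors that have been used to remove this ambiguity.

Jaganathan, Oymak and Hassibi \cite{joh,joh2} showed by dimension counting that a very weak prior suffices: almost every signal whose support is not an arithmetic progression is uniquely recoverable. In particular, one interior zero entry, which we call a \emph{hole}, is enough. Beinert and Plonka \cite{bp} proved a similar statement for one known magnitude in the time domain. These results concern exact data, and they do not distinguish one hole from many.

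The known guarantees with noise concern very sparse signals. They reach sparsity $O(n^{1/4-\eps})$ in \cite{joh2}. For periodic signals, local stability is studied in \cite{gr,zz}, with explicit constants up to sparsity of order $\sqrt n$ in \cite{zz}. Barnett et al.\ \cite{barnett} relate local conditioning to transversality. Local estimates do not address the difficulty here, which is that a distant signal may \emph{almost} vanish at the holes.

In this work, we determine how much precision is needed when the holes are few. The autocorrelation leaves $\cs n$ bits of uncertainty, and we prove that, at a precision of $b$ bits, each hole removes $b$ of them. Recovery therefore passes from impossible to possible at $mb=\cs n$ (Theorem \ref{main}). The threshold is the same whether or not the positions of the holes are known. One hole requires a number of bits that is linear in $n$, and no pattern of $o(n/\log n)$ holes can tolerate noise of polynomial size.

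An information-theoretic criterion for uniqueness under noise was proposed by Elser and Eisebitt \cite{elser}. Mecozzi and Shtaif \cite{ms} bounded the information lost with the phase by counting reflections of zeros, and our bound $\cs\le1/2$ is the real analogue of theirs. The holes play the role of the random hash in Slepian--Wolf coding \cite{sw}. Most of the work is to show that a fixed set of coordinates behaves like such a hash at exponentially small scales. To our knowledge, the threshold has not been considered before.

In Section 2, we describe the signals with a given autocorrelation and their conditional probabilities. Section 3 states the main theorem and proves its negative half. Section 4 gives an estimator that attains the threshold, and Section 5 concludes. Three proofs are deferred to the Appendix.

\section{Theory}

We identify $x=(x_0,\dots,x_n)\in\R^{n+1}$ with the polynomial $x(z)=\sum x_iz^i$. We write $\|\cdot\|$ for the Euclidean norm and $\ip{\cdot}{\cdot}$ for the bilinear pairing of coefficients. For $f$ of formal degree $d$, let $\tilde f(z)=z^df(1/z)$, and for a zero $\xi$ of $f$, let $f^\xi=f/(z-\xi)$. The autocorrelation $a(x)\in\R^{n+1}$ has entries
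\[
a_i=\sum_jx_jx_{j+i},
\]
without wrap-around. These are the coefficients of $A=x\tilde x$. Errors are measured by
\[
d(x,y)=\min\{\|x\pm y\|,\ \|x\pm\tilde y\|\}.
\]
Constants in $O(\cdot)$ are absolute, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.

Let $M(f)$ be the modulus of the leading coefficient of $f$ times $\prod\max(1,|\xi|)$, taken over its zeros. We use the elementary bounds
\begin{equation}\label{elem}
2^{-\deg f}\|f\|\le M(f)\le\|f\|,\qquad
\|(z-\xi)f\|\ge\frac{\max(1,|\xi|)}{\deg f+1}\,\|f\|.
\end{equation}
The last one follows by dividing by $z-\xi$ from the top if $|\xi|\le1$, and from the bottom otherwise.

A signal $y$ with $a(y)=a$ is a \emph{factor} of $a$. Call an autocorrelation \emph{simple} if $a_n\ne0$ and the zeros of $A$ are simple. Then $A$ has no zero on the unit circle, and it has a set $Z$ of $n$ zeros inside. The factors are
\begin{equation}\label{factors}
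y=\pm c\prod_{\zeta\in T}(z-\zeta)\prod_{\omega\in Z\setminus T}(1-\omega z),
\end{equation}
where $c$ depends only on $a$, and $T=T(y)$ ranges over the subsets of $Z$ closed under conjugation. As in \cite[Lemma 2.1]{joh}, any two factors can be written as $gh$ and $\pm g\tilde h$ with $g,h$ real.

Let $\gamma$ be the standard Gaussian measure on $\R^{n+1}$, and put
\begin{equation}\label{green}
G(\zeta,\omega)=\log\frac{|1-\zeta\bar\omega|}{|\zeta-\omega|},\qquad
0\le G(\zeta,\omega)\le\frac{2(1-|\zeta|)(1-|\omega|)}{|\zeta-\omega|^2}.
\end{equation}

\begin{lem}\label{post}
Under $\gamma$, the conditional probability $\pi(y)$ of a factor $y$, given its autocorrelation, satisfies
\[
\pi(y)\ \propto\ \frac1{|\det Da(y)|}\ \propto\ \exp\sum_{\zeta\in T(y),\ \omega\in Z\setminus T(y)}G(\zeta,\omega).
\]
\end{lem}

\begin{proof}
All factors have $\|y\|^2=a_0$, so the first relation is the change of variables formula. For the second we use the classical evaluation (see \cite{jury})
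\[
\det Da(y)=\mathrm{const}\cdot y_n^{n+1}\prod_{i\le j}(1-\xi_i\xi_j),
\]
where the $\xi_i$ are the zeros of $y$. To check it, note that the determinant divided by $y_n^{n+1}$ has degree at most $n+1$ in each $\xi_i$. It vanishes when $\xi_i\xi_j=1$, since every variation of $y\tilde y$ then vanishes at $\xi_i$. The product already has degree $n+1$ in each $\xi_i$, and $Da(z^n)$ is invertible.

For (\ref{factors}), a pair $\zeta,\omega\in Z$ thus contributes $|\zeta-\omega|$ if $T$ separates it, and $|1-\zeta\omega|$ otherwise. Since $Z\setminus T$ is closed under conjugation, the claim follows.
\end{proof}

Call $a$ \emph{$\lambda$-regular} if $a_0\le n^\lambda$, $|a_n|\ge n^{-\lambda}$, and $|A'(\zeta)|\ge n^{-\lambda}$ at every zero of $A$ in the closed unit disc.

\begin{lem}\label{reg}
There is an absolute constant $\lambda$ with the following property. If $x$ has independent centered Gaussian entries of variance at most $1$, and the first three and last three have variance $1$, then $a(x)$ is $\lambda$-regular w.h.p.
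\end{lem}

We fix this $\lambda$ and simply say \emph{regular}.

\begin{lem}\label{branch}
Let $a$ be regular and let $y$ be a factor of $a$.
\begin{enumerate}[(i)]
\item The zeros of $A$ are $n^{-O(1)}$-separated. The zeros $\xi$ of $y$ satisfy $|y'(\xi)|\ge n^{-O(1)}$ and $\sum_\xi|\log|\xi||=O(\log n)$.
\item $\|Da(y)^{-1}\|\le n^{O(1)}$.
\item On a ball of radius $n^{-O(1)}$ around $a$, the factors are given by disjoint smooth branches, one through each factor of $a$. Their derivatives of order at most three are bounded by $n^{O(1)}$, and $\pi$ changes by at most a factor $2$ along each branch.
\end{enumerate}
\end{lem}

Both lemmas are proved in the Appendix.

\section{Unique Recovery}

In this section, we identify the uncertainty left by the autocorrelation and show that the holes have to pay for all of it. Call a random signal \emph{nearly white} if its entries are independent centered Gaussians with standard deviations $\sigma_i\in(0,1]$, all but $o(n)$ of which equal $1$.

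\begin{lem}\label{aep}
The limit $\cs=\lim_{n\to\infty}\frac1n\,\mathbb E_\gamma[-\log_2\pi(x)]$ exists, and $0<\cs\le1/2$. For every $\eps>0$ there is $\eta>0$ such that a nearly white signal $x$ has the following properties w.h.p.
\begin{enumerate}[(a)]
\item $\pi(x)\le2^{-(\cs-\eps)n}$.
\item $\pi(x)\ge2^{-(\cs+\eps)n}$, provided that $\prod\sigma_i=2^{-o(n)}$.
\item At most $2^{\eps n}$ factors $y$ of $a(x)$ satisfy $d(x,y)\le\eta\sqrt n$.
\end{enumerate}
\end{lem}

The proof is in the Appendix. Now fix a set $H\subset\{1,\dots,n-1\}$ of $m\ge1$ holes, with complement $S$ in $\{0,\dots,n\}$. Let $x$ vanish on $H$ and have independent $N(0,1)$ entries on $S$, so that $\|x\|\sim\sqrt n$ when $m=o(n)$. The data at a precision of $b\ge0$ bits are
\[
\hat a=a(x)+2^{-b}w.
\]

\begin{thm}[Main Theorem]\label{main}
Fix $\eps>0$.
\begin{enumerate}[(i)]
\item Suppose that $m=o(n/\log n)$, that $b\le(\cs-\eps)n/m$, and that $w$ is an independent standard Gaussian vector. There is $\eta'>0$, depending only on $\eps$, such that every estimator $\hat x(\hat a,H)$ has $d(\hat x,x)\ge\eta'\sqrt n$ w.h.p.
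\item Suppose that $m=o(\sqrt{n/\log n})$, that $H\subset[30m,\,n-30m]$, and that $b\ge(\cs+\eps)n/m$. There is an estimator, which uses $m$ but not $H$, such that w.h.p.\ $d(\hat x,x)\le n^{O(1)}2^{-b}$ for all $w$ with $\|w\|\le n$.
\end{enumerate}
\end{thm}

A standard Gaussian $w$ has $\|w\|\le n$ w.h.p., so the two parts match. A uniformly random $H$ satisfies the condition in (ii) with probability $1-O(m^2/n)$.

\begin{proof}[Proof of (i)]
We fill the holes with entries too small to be detected. Let $\delta=2^{-b}n^{-3}$ and $x^+=x+u$, where $u$ has independent $N(0,\delta^2)$ entries on $H$. W.h.p.\ $\|u\|\le\delta\sqrt n$ and
\[
\|a(x^+)-a(x)\|=O(n^{3/2}\delta)=o(2^{-b}).
\]
Replacing $a(x)$ by $a(x^+)$ in the data therefore changes the joint law of $x$ and the data by $o(1)$ in total variation. After this replacement we condition on $w$, so that the estimator is a function $\psi(a(x^+))$.

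Apply Lemma \ref{aep} with $\eps/3$. Let $U$ be the set of signals $y$ that satisfy (a), (c) and $d(y,\psi(a(y)))\le\eta\sqrt n/2$. Two members of $U$ with the same autocorrelation are within $\eta\sqrt n$ of each other. By (c), each autocorrelation has at most $2^{\eps n/3}$ factors in $U$, and (a) then gives
\[
\gamma(U)\le2^{-(\cs-2\eps/3)n}.
\]
The law of $x^+$ has density at most $\delta^{-m}$ with respect to $\gamma$. Hence
\[
P(x^+\in U)\le\delta^{-m}\gamma(U)\le n^{3m}2^{-\eps n/3}\to0,
\]
uniformly in $w$. Since $x^+$ is nearly white, it satisfies (a) and (c) w.h.p. The claim follows with $\eta'=\eta/4$.
\end{proof}

Some condition near the ends is necessary in (ii). For $H=\{1,n-1\}$, the entry $a_{n-1}=x_0x_{n-1}+x_1x_n$ satisfies $|a_{n-1}(x^+)|\le n\delta$ w.h.p. This event depends only on the autocorrelation and has $\gamma$-measure at most $n\delta$. Intersecting $U$ with it saves one power of $\delta$, so (i) holds up to $b=(\cs-\eps)n$. These two holes are worth no more than one.

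\section{Recovery Algorithm}

In this section, we prove part (ii) and assume its hypotheses. The estimator is a search over sparse signals, and we make no claim about its running time.

\begin{algorithm}[h]
\caption{}\label{alg}
\textbf{Input:} The data $\hat a$ and the parameters $m,b,\eps$.\\
\textbf{Output:} Any signal $\hat x$ such that
\begin{itemize}
\item $\hat x$ has at least $m$ zero entries;
\item $\|a(\hat x)-\hat a\|\le n2^{-b}$;
\item $a(\hat x)$ is simple and $\pi(\hat x)\ge2^{-(\cs+\eps/2)n}$.
\end{itemize}
\end{algorithm}

We first show that the true signal is an admissible output. The remaining lemmas show that any other given factor has $m$ entries of size $2^{-b}$ with probability at most about $2^{-bm}$. Throughout, $r=6m$, and $\kappa$ denotes a quantity of size $n^{O(m)}$ that may change from line to line.

\begin{lem}\label{feas}
W.h.p., $x$ satisfies the three conditions of Algorithm \ref{alg}.
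\end{lem}

\begin{proof}
Only the last condition needs proof. By Lemma \ref{reg}, $a(x)$ is regular w.h.p. Fill the holes with independent Gaussians of standard deviation $n^{-C}$, for a large constant $C$. W.h.p.\ the resulting signal $x^+$ lies on the branch through $x$, so $\pi(x)\ge\pi(x^+)/2$. Since $n^{-Cm}=2^{-o(n)}$, Lemma \ref{aep}(b) applies to $x^+$ with $\eps/4$.
\end{proof}

For a Laurent polynomial $f$, let $[f]_{>t}$ be the sum of its terms with exponent greater than $t$.

\begin{lem}\label{norec}
W.h.p., every Laurent polynomial $Q$ with exponents in $[-r,r]$ and every real $\alpha$ supported on $H$ satisfy
\begin{equation}\label{P}
\big\|[\,Q(z)\,\alpha(1/z)\,x(z)\,]_{>r}\big\|\ge\|Q\|\,\|\alpha\|/\kappa .
\end{equation}
\end{lem}

\begin{proof}
By taking real and imaginary parts, we may assume that $Q$ is real. Fix $Q$ and $\alpha$ of unit norm, and let $u=\sum_{l>n-15m}x_lz^l$. Its $15m$ coefficients are standard Gaussians. All exponents of $Q(z)\alpha(1/z)u(z)$ exceed $9m>r$. Up to powers of $z$, both $Q$ and $u$ have $O(m)$ linear factors, so (\ref{elem}) shows that this product has norm at least $\|u\|/\kappa$.

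Given the other entries of $x$, the set of $u$ for which the left side of (\ref{P}) is at most $2\tau$ therefore has diameter at most $\kappa\tau$. Its probability is at most $(\kappa\tau)^{15m}$. When $\|x\|\le n$, the left side is $n^{O(1)}$-Lipschitz in $(Q,\alpha)$, so a net of $(n^{O(1)}/\tau)^{13m+1}$ pairs suffices. For $\tau\le1$, the union bound is at most $(\kappa\tau)^m$, which is $o(1)$ for a suitable $\tau=n^{-O(m)}$.
\end{proof}

Call a signal in $\R^S$ \emph{generic} if its autocorrelation is regular and it satisfies (\ref{P}). Fix a generic $x^*$ and a factor $y$ of $a(x^*)$ other than $\pm x^*$ and $\pm\tilde x^*$. Composing $a$ with the branch through $y$ gives a map $\Phi=\Phi_y$ on a neighborhood of $x^*$ in $\R^{n+1}$, with $a\circ\Phi=a$ and $\Phi(x^*)=y$. Changing the sign of $y$ or reversing it only does the same to $\Phi$. We may therefore assume that
\[
x^*=gh,\qquad y=g\tilde h,\qquad h\text{ monic},\qquad 1\le j=\deg h\le n/2 .
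\]
We call $j$ the \emph{order} of $y$.

For a unit vector $\beta\in\R^{n+1}$, let $\phi_\beta=\ip\beta\Phi$. Let $\alpha$ and $\mathsf M$ be its gradient and Hessian at $x^*$. By Lemma \ref{branch}(ii), $n^{-O(1)}\le\|\alpha\|\le n^{O(1)}$. The identity $\Phi(gh)=g\tilde h$ persists under small changes of $g$ and $h$. Differentiating it in directions $u$ and $v$, of formal degrees $n-j$ and $j$, gives
\begin{gather}
\ip\alpha{uh}=\ip\beta{u\tilde h},\qquad\ip\alpha{gv}=\ip\beta{g\tilde v},\label{first}\\
\mathsf M(uh,gv)=\ip\beta{u\tilde v}-\ip\alpha{uv}.\label{second}
\end{gather}
By linearity, these also hold for complex $u$ and $v$. We write $\alpha=\alpha_S+\alpha_H$ for the parts supported on $S$ and $H$.

\begin{lem}\label{few}
If $j\le r$ and $\beta$ is a coordinate vector, then $\|\alpha_S\|\ge1/\kappa$.
\end{lem}

\begin{proof}
Let $\beta=z^i$ and $\tau=\|\alpha_S\|$. Taking $u=1,z,\dots,z^{n-j}$ in (\ref{first}) shows that the coefficients of $\alpha\tilde h-z^ih$ with exponents in $[j,n]$ vanish. Since $\|h\|\le\kappa$, the corresponding coefficients of
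\[
E=\alpha_H\tilde h-z^ih
\]
are at most $\kappa\tau$ in modulus. The exponents of $\alpha_H\tilde h$ lie in $[30m,n-24m]$. If $i<j$, then $E_{i+j}=-1$. If $i>n-j$, then $|E_i|=|h_0|\ge n^{-O(1)}$. In both cases $\tau\ge1/\kappa$.

Otherwise all exponents of $E$ lie in $[j,n]$. Consider the union of the intervals $[l,l+j]$ for $l\in H\cup\{i\}$, and let $I$ be its component containing $i$. The length of $I$ is at most $(m+1)j$, and the part of $E$ with exponents in $I$ has the form $\alpha'\tilde h-z^ih$. By Lemma \ref{branch}(i), some zero $\xi$ of $\tilde h$ has $|\log|\xi||=O(\log n)/j$. Evaluating at $\xi$, we get
\[
|h(\xi)|\le\sum_{t\in I}|E_t|\,|\xi|^{t-i}\le\kappa\tau .
\]
On the other hand, $|h(\xi)|\ge1/\kappa$, because the zeros of $A$ are separated.
\end{proof}

For a factor of high order we do not bound the gradient from below. Instead we show that it cannot be small without changing in many directions. The Hessian turns out to be a Loewner matrix, and we use a quantitative form of the classical link between such matrices and rational interpolation \cite{aa}.

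\begin{lem}\label{many}
If $j>r$, then for every unit vector $\beta$, either $\|\alpha_S\|\ge1/\kappa$, or the $S\times S$ block of $\mathsf M$ has at least $4m$ singular values that are at least $1/\kappa$.
\end{lem}

\begin{proof}
Write $x$ for $x^*$. Suppose that $\|\alpha_S\|\le\tau\le\|\alpha\|/2$, and that the block has fewer than $4m$ singular values above $\tau$. Then $\mathsf M$ is within $\tau$ of a matrix of rank less than $r$. We must show that $\tau\ge1/\kappa$.

\emph{Step 1: the Hessian.} For a zero $\xi$ of $x$, put
\[
P(\xi)=\ip\alpha{x^\xi},\qquad R(\xi)=\ip\alpha x\,\xi+(\xi^2-1)P(\xi),\qquad s_\xi=\xi+1/\xi .
\]
By Lemma \ref{branch}(i), the $s_\xi$ are bounded by $n^{O(1)}$. They are also $n^{-O(1)}$-separated, since $s_\xi-s_{\xi'}=(\xi-\xi')(\xi-1/\xi')/\xi$.

Let $\zeta$ be a zero of $g$ and $\omega$ a zero of $h$. Take $u=g^\zeta$ and $v=h^\omega$, so that $\tilde v=z\tilde h/(1-\omega z)$. From (\ref{first}),
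\[
\ip\beta y=\ip\alpha x,\qquad\Big\langle\beta,\frac y{z-\zeta}\Big\rangle=P(\zeta),\qquad\Big\langle\beta,\frac{zy}{1-\omega z}\Big\rangle=P(\omega).
\]
We also have $uv=(x^\zeta-x^\omega)/(\zeta-\omega)$ and
\[
\frac{(1-\zeta\omega)z}{(z-\zeta)(1-\omega z)}=1+\frac\zeta{z-\zeta}+\frac{\omega z}{1-\omega z}.
\]
Thus (\ref{second}) becomes
\[
\mathsf M(x^\zeta,x^\omega)=\frac{\ip\alpha x+\zeta P(\zeta)+\omega P(\omega)}{1-\zeta\omega}-\frac{P(\zeta)-P(\omega)}{\zeta-\omega}
=-\frac1{\zeta\omega}\cdot\frac{R(\zeta)-R(\omega)}{s_\zeta-s_\omega}.
\]
By (\ref{elem}), $\|x^\xi\|\le n^{O(1)}$. Hence the matrix $\mathsf L_{\zeta\omega}=(R(\zeta)-R(\omega))/(s_\zeta-s_\omega)$ is within $n^{O(1)}\tau$ of a matrix $\mathsf L'$ of some rank $\rho<r$.

\emph{Step 2: $R$ is nearly rational.} Choose a set $\Omega$ of $\rho$ columns of $\mathsf L'$ spanning maximal volume. By Cramer's rule, for each column $\omega\notin\Omega$ there is a null vector $e$ of $\mathsf L'$, supported on $\Omega\cup\{\omega\}$, with $e_\omega=1$ and all $|e_\xi|\le1$. With $\xi,\xi'$ ranging over $\Omega\cup\{\omega\}$, define
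\[
q_\omega(s)=\sum_\xi e_\xi\prod_{\xi'\ne\xi}(s-s_{\xi'}),\qquad
p_\omega(s)=\sum_\xi e_\xi R(\xi)\prod_{\xi'\ne\xi}(s-s_{\xi'}).
\]
These polynomials have degree at most $\rho$ and norm at most $\kappa$. Moreover, $|q_\omega(s_\omega)|\ge1/\kappa$, and $p_\omega(s_\xi)=R(\xi)q_\omega(s_\xi)$ for $\xi\in\Omega\cup\{\omega\}$. At each zero $\zeta$ of $g$,
\[
|R(\zeta)q_\omega(s_\zeta)-p_\omega(s_\zeta)|=|(\mathsf Le)_\zeta|\prod_\xi|s_\zeta-s_\xi|\le\kappa\tau .
\]

Fix one $\omega_0\notin\Omega$, which exists since $j>r$, and put $(p,q)=(p_{\omega_0},q_{\omega_0})$. For any $\omega\notin\Omega$, the polynomial $pq_\omega-qp_\omega$ has degree at most $2\rho$ and modulus at most $\kappa\tau$ at all the points $s_\zeta$. Interpolation at $2\rho+1$ of them gives the same type of bound at $s_\omega$, where its value is $q_\omega(s_\omega)\,(p(s_\omega)-R(\omega)q(s_\omega))$. We conclude that
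\begin{equation}\label{rational}
|R(\xi)q(s_\xi)-p(s_\xi)|\le\kappa\tau\qquad\text{at every zero $\xi$ of $x$.}
\end{equation}
The splitting of the zeros between $g$ and $h$ no longer appears.

\emph{Step 3: a recurrence for $x$.} Let $V=[\alpha_H(1/z)x(z)]_{>0}$. The coefficient of $z^i$ in $x^\xi$ is $\sum_{l>i}x_l\xi^{l-i-1}$, and $\ip{\alpha_H}x=0$. Therefore
\[
|R(\xi)-(\xi-1/\xi)V(\xi)|\le n^{O(1)}\tau .
\]
Put $Q(z)=(z-1/z)\,q(z+1/z)$ and $W=QV-p(z+1/z)$. The exponents of $Q$ lie in $[-r,r]$, and evaluation at $\omega_0$ shows that $\|Q\|\ge1/\kappa$.

The polynomial $z^rW$ has degree at most $2r+n-30m<n$. By (\ref{rational}), it has modulus at most $\kappa\tau$ at the $n$ zeros of $x$. The Lagrange basis $x^\xi/x'(\xi)$ has norms $n^{O(1)}$, so $\|W\|\le\kappa\tau$. Finally,
\[
[W]_{>r}=[Q(z)\alpha_H(1/z)x(z)]_{>r},
\]
which has norm at least $1/\kappa$ by (\ref{P}). Hence $\tau\ge1/\kappa$.
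\end{proof}

We now turn these bounds into probabilities.

\begin{lem}\label{sub}
Let $f$ be a smooth map on a cube of side $\ell$ in $\R^k$. Suppose that $\|Df-B\|\le s/2$ on the cube, where the matrix $B$ has $p$ singular values that are at least $s$. Then $\|f\|\le\delta$ on a fraction at most $(4k\delta/(s\ell))^p$ of the cube.
\end{lem}

\begin{proof}
Let $\mathcal V$ be spanned by the top $p$ right singular vectors of $B$. On each translate of $\mathcal V$ we have $\|f(u)-f(v)\|\ge s\|u-v\|/2$. The set $\{\|f\|\le\delta\}$ thus meets it in a set of diameter at most $4\delta/s$, and so of $p$-volume at most $(4\delta/s)^p$. The projection of the cube onto $\mathcal V^\perp$ has volume at most $\binom kp\ell^{k-p}$. Now apply Fubini's theorem.
\end{proof}

Let $\sigma=n^{-O(m)}$ be a common lower bound in Lemmas \ref{few} and \ref{many}. Partition $\R^S$ into cubes of side $\sigma n^{-C}$, for a large constant $C$. In each cube that contains a generic signal, fix one and call it $x^*$. On such a cube $\mathcal C$, all the maps $\Phi_y$ are defined, the gradient and Hessian of each $\phi_\beta$ vary by at most $\sigma/2$, and the Gaussian density varies by at most a factor $2$.

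\begin{lem}\label{small}
Let $x$ be uniform on $\mathcal C$, let $H'\subset\{0,\dots,n\}$ have $m$ elements, and let $\delta>0$. The probability that $\|\Phi_y(x)_{H'}\|\le\delta$ is at most $\kappa\delta$ if $y$ has order at most $r$, and at most $(\kappa\delta)^m$ if its order is greater than $r$.
\end{lem}

\begin{proof}
The first bound follows from Lemmas \ref{few} and \ref{sub}, applied to one coordinate in $H'$.

For the second, let $f$ be the restriction of $(\Phi_y)_{H'}$ to $\mathcal C$. Its $m$-th singular value at $x$ is
\[
\mu(x)=\min\{\|\nabla_S\phi_\beta(x)\|:\ \beta\in\R^{H'},\ \|\beta\|=1\}\le n^{O(1)} .
\]
Fix $\beta$. In the first case of Lemma \ref{many}, $\|\nabla_S\phi_\beta\|\ge\sigma/2$ on $\mathcal C$. In the second, Lemma \ref{sub} applies to the map $\nabla_S\phi_\beta$ with $p=4m$. In either case, $P(\|\nabla_S\phi_\beta\|\le t)\le(\kappa t)^{4m}$ for all $t>0$. For $t\le1$, a net of $(n^{O(1)}/t)^m$ vectors $\beta$ gives
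\[
P(\mu\le t)\le\kappa^mt^{3m},
\]
and this bound is trivial for $t>1$.

Let $t\le n^{O(1)}$ be an integer power of two. Divide $\mathcal C$ into equal cubes of side at least $t/\kappa$ on which $Df$ varies by at most $t/2$. Those that meet $\{t\le\mu<2t\}$ lie in $\{\mu\le3t\}$. In each of them, Lemma \ref{sub} bounds the fraction where $\|f\|\le\delta$ by $(\kappa\delta/t^2)^m$. Hence
\[
P(\|f\|\le\delta,\ t\le\mu<2t)\le(\kappa\delta t)^m .
\]
Since $\mu>0$ almost everywhere, summing over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By Lemmas \ref{reg}, \ref{feas} and \ref{norec}, w.h.p.\ $x$ is an admissible output and lies in a cube $\mathcal C$ with a generic point $x^*$. Any output $\hat x$ has $\|a(\hat x)-a(x)\|\le2n2^{-b}$, which is smaller than every fixed power of $1/n$. By Lemma \ref{branch}(iii), there is a factor $y$ of $a(x^*)$ with
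\[
\|\hat x-\Phi_y(x)\|\le\delta:=n^{O(1)}2^{-b},\qquad\pi(y)\ge\tfrac12\,2^{-(\cs+\eps/2)n}.
\]
If $y$ is $\pm x^*$ or $\pm\tilde x^*$, then $d(\hat x,x)\le\delta$, as required. Otherwise $\|\Phi_y(x)_{H'}\|\le\delta$, where $H'$ consists of $m$ zero entries of $\hat x$.

There are at most $(n+1)^m$ choices of $H'$ and at most $\kappa$ factors of order at most $r$. Since the values of $\pi$ sum to one, at most $2\cdot2^{(\cs+\eps/2)n}$ factors obey the lower bound on $\pi$. By Lemma \ref{small}, the probability given $x\in\mathcal C$ that some such pair $(y,H')$ exists is at most
\[
\kappa\delta+2^{(\cs+\eps/2)n}(\kappa\delta)^m\le n^{O(m)}2^{-\cs n/m}+n^{O(m^2)}2^{-\eps n/2}.
\]
This tends to zero because $m^2\log n=o(n)$. The event just bounded does not involve $w$.
\end{proof}

\section{Conclusion}

Uniqueness from a non-uniform support has a definite cost in precision: with $m$ interior holes, in the range of Theorem \ref{main}(ii), it takes $(\cs+o(1))n/m$ bits. We have not evaluated $\cs$ beyond $0<\cs\le1/2$. For $m$ between $\sqrt{n/\log n}$ and $n/\log n$, we have proved only the negative half of the theorem. The limitation comes from the factor $n^{O(m)}$ lost per hole in Lemma \ref{small}. We also do not know whether an efficient algorithm can attain the threshold.

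\section{Appendix}

\subsection{Proof of Lemma \ref{reg}}

W.h.p.\ $\|x\|\le n$ and $|x_0|,|x_n|\ge1/n$. It remains to bound $|A'|$ at the zeros of $x$ in the closed unit disc, since the argument for $\tilde x$ is identical.

For $\zeta$ in the disc, consider $q=z-\zeta$ with $\zeta$ real ($k=1$), or $q=(z-\zeta)(z-\bar\zeta)$ ($k=2$). Divide $x=qv+u$ with $\deg u<k$. If $\zeta$ is a zero of $x$, non-real when $k=2$, then $u=0$ and
\[
A'(\zeta)=q'(\zeta)\,\tilde q(\zeta)\,v(\zeta)\,\tilde v(\zeta).
\]
So $|A'(\zeta)|\ge\tau^5$ unless one of $|\Re v(\zeta)|$, $|\Re\tilde v(\zeta)|$, $1-|\zeta|$ or, for $k=2$, $|\Im\zeta|$ is at most $\tau$.

Fix $\zeta$. The quotient $v$ depends only on $x_k,\dots,x_n$, and given these, $u$ is a translated standard Gaussian in $\R^k$. The linear form $\Re v(\zeta)$ contains $x_k$ with coefficient $1$. The form $\Re\tilde v(\zeta)$ equals $1$ at the signal $z^{n-k}q$, which has norm at most $4$ and is supported on the last three positions. Both forms therefore have variance at least $1/16$. Hence $\|u\|\le2\tau$ has probability $O(\tau^k)$, and the probability that one of the two forms is also at most $2\tau$ in modulus is $O(\tau^{k+1})$.

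When $\|x\|\le n$, all these quantities are $n^{O(1)}$-Lipschitz in $\zeta$. A net of mesh $\tau n^{-O(1)}$ has $n^{O(1)}\tau^{-k}$ points. Of these, $n^{O(1)}\tau^{1-k}$ are within $2\tau$ of the circle or, for $k=2$, of the real axis. The union bound is $n^{O(1)}\tau$, which is $o(1)$ for a suitable $\tau=n^{-O(1)}$. \qed

\subsection{Proof of Lemma \ref{branch}}

(i) By (\ref{elem}),
\[
\sum_\xi|\log|\xi||=\log\frac{M(y)^2}{|y_0y_n|}\le\log\frac{a_0}{|a_n|}=O(\log n).
\]
Since $|A''|\le n^{O(1)}$ for $|z|\le1+1/n$, each zero of $A$ in the closed disc is at distance at least $n^{-O(1)}$ from all other zeros. Two zeros outside the disc are farther apart than their reciprocals. As $A=\tilde A$, every zero satisfies $|A'(\xi)|\ge n^{-\lambda}\max(1,|\xi|)^{2n-2}$. Now use $A'(\xi)=y'(\xi)\tilde y(\xi)$ and $|\tilde y(\xi)|\le n^{O(1)}\max(1,|\xi|)^n$.

(ii) Let a variation $\dot y$ produce variations $\dot a$ and $\dot A$. At a zero of $y$ we have $\dot A(\xi)=\dot y(\xi)\tilde y(\xi)$, so interpolation gives
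\[
\dot y=cy+\sum_\xi\frac{\dot A(\xi)}{A'(\xi)}\,y^\xi
\]
for a scalar $c$. The sum has norm at most $n^{O(1)}\|\dot a\|$. The equation $\dot a_0=2\ip y{\dot y}$ then gives the same bound for $c$.

(iii) The map $x\mapsto a(x)$ is quadratic. By (ii) and the inverse function theorem, it is injective on a ball of radius $n^{-O(1)}$ about each factor, and its local inverse has the stated bounds. By Rouch\'e's theorem, every autocorrelation within a sufficiently small distance $n^{-O(1)}$ of $a$ is $(\lambda+1)$-regular. Applying the inverse function theorem at any of its factors produces a nearby factor of $a$, so the branches contain all the factors. Finally, (ii) bounds the derivative of $\log|\det Da|$ along each branch by $n^{O(1)}$, and Lemma \ref{post} gives the claim about $\pi$. \qed

\subsection{Proof of Lemma \ref{aep}}

\emph{Local limit.} We use the familiar rescaling of a random polynomial near the unit circle (compare \cite{sv}). Put $F_\theta(s)=n^{-1/2}x(e^{i\theta+s/n})$. Let $F$ be the centered, circularly symmetric Gaussian entire function with
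\[
\mathbb E\,F(s)\overline{F(s')}=\int_0^1e^{t(s+\bar s')}dt .
\]
Suppose that the distances of $\theta,\theta'\in(0,\pi)$ from each other, from $0$ and from $\pi$ are all $\gg1/n$. Then $(F_\theta,F_{\theta'})$ converges in law, locally uniformly, to two independent copies of $F$. Indeed, the covariances are Riemann sums or oscillating geometric sums, the $o(n)$ exceptional variances contribute $o(1)$, and tightness follows from Montel's theorem.

For fixed $L\ge2$, cut the upper half disc into $N=\lceil n/L\rceil$ equal sectors, and let $\theta$ run over their initial angles. By Chebyshev's inequality, the average of a bounded statistic of $F_\theta$ that is almost surely continuous at $F$ converges in probability to its mean at $F$. The same holds for uniformly bounded statistics that depend on $n$ and converge continuously at almost every $F$. The limit is the same for all nearly white signals.

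\emph{Good zeros.} The Edelman--Kostlan formula \cite[Section 2.4]{hkpv} gives the intensity of the zeros of $F$ as
\[
\frac1{4\pi}\Delta\log\mathbb E|F(s)|^2=\frac1{4\pi}\Delta\log\int_0^1e^{2t\Re s}dt .
\]
Its total mass is $1/(2\pi)$ per unit of $\Im s$. Over all sectors and their conjugates, this accounts for $(1+o(1))n$ zeros.

Almost surely no zero of $F$ lies on a given line. Almost surely the zeros are also simple, and no two are mirror images $s$ and $-\bar s$. This is because $(F(s),F'(s))$, and $(F(s),F(-\bar s))$ for $\Re s\ne0$, are smooth fields on $\R^2$ with locally bounded densities in $\R^4$, and such fields almost surely miss the origin.

Call $\zeta\in Z$ \emph{$K$-good} if it is non-real, $1-|\zeta|\le K/n$, and it is at distance at least $1/(Kn)$ from every other zero of $A$. An arc of angle $1/n$ contains the arguments of at most $C_K$ such points, where $C_K$ denotes constants depending only on $K$. We take all parameters $K$ outside the countable set for which equality in one of our conditions has positive limiting probability. By the local limit, there are numbers $\eps_K\to0$ such that, w.h.p., all but $\eps_Kn$ points of $Z$ are $K$-good and satisfy
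\begin{equation}\label{big}
|x(\zeta)|+|x(1/\bar\zeta)|\ge\sqrt n/K .
\end{equation}

Let $\zeta$ be $K$-good, let $\omega\ne\zeta$ in $Z$ have $1-|\omega|=t/n$, and let their arguments differ by $l/n$. By (\ref{green}), $G(\zeta,\omega)\le C_Kt/(1+t+l)^2$. Consequently,
\begin{equation}\label{row}
\sum_{\zeta\ne\omega,\ \zeta\ K\text{-good}}G(\zeta,\omega)\le C_K\qquad\text{for every }\omega\in Z .
\end{equation}

\emph{Proof of (c).} Suppose that a $K$-good $\zeta$ satisfying (\ref{big}) belongs to exactly one of $T(x)$ and $T(y)$. Then $|x-y|\ge\sqrt n/K$ at $\zeta$ or at $1/\bar\zeta$. These points are $1/(Kn)$-separated and within $2K/n$ of the circle. The sub-mean value inequality on disjoint discs bounds the sum of $|x-y|^2$ over them by $C_Kn\|x-y\|^2$.

So if $\|x-y\|\le\eta\sqrt n$, the sets $T(x)$ and $T(y)$ differ in at most $(\eps_K+C_K\eta^2)n$ points. Taking $K$ large and then $\eta$ small leaves at most $2^{\eps n}$ factors, including signs and reversals.

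\emph{Proof of (a), (b) and convergence.} Choose $K$ large, then $K'>K$, and then $L$. For a sector $B$, let $Z_B$ be the set of its $K'$-good points. Give each subset $T\subset Z_B$ the weight
\[
\exp\Big(2\sum_{\zeta\in T,\ \omega\in Z_B\setminus T}G(\zeta,\omega)\Big).
\]
For a factor $y$, let $q_B(y)$ be the probability, under this weight, that $T$ agrees with $T(y)$ on the $K$-good points of $Z_B$, given that it agrees on the rest of $Z_B$. Put $q=\prod_Bq_B$.

The number of points in $Z_B$ and their interactions are bounded, so $\log q_B(x)$ is a bounded local statistic. In rescaled coordinates, $G$ converges to the Green function of a half-plane. Hence $-\frac1n\log_2q(x)$ converges in probability to a constant $c_\eps$, the same for all nearly white signals.

Now $\pi(x)$ is at most the $\pi$-probability of agreeing with $T(x)$ on the $K$-good points, given agreement on all other points. In this conditional law, only the terms of Lemma \ref{post} that involve a $K$-good point matter. The definition of $q$ keeps those inside the sets $Z_B$ and, through the factor $2$, those inside their conjugates. It omits two kinds of terms.
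\begin{itemize}
\item Terms with a point that is not $K'$-good. By (\ref{row}), they total at most $C_K\eps_{K'}n$ w.h.p.
\item Terms with two $K'$-good points in different sectors of the full disc. Each is at most $C_{K'}/(1+l)^2$, so they total at most $C_{K'}N\log L$.
\end{itemize}
We choose $K'$ and $L$ so that the sum is at most $\eps n/4$. Then w.h.p.
\begin{equation}\label{upper}
\pi(x)\le e^{\eps n/2}q(x)\le2^{-(c_\eps-2\eps)n}.
\end{equation}

In the other direction, $q$ sums to one once the sign and the membership of the points that are not $K$-good are fixed. So w.h.p.\ its sum over all factors is at most $2^{\eps_Kn+1}\le2^{\eps n}$. It follows that, w.h.p., the list
\[
\mathcal L=\{y:\ a(y)=a(x),\ q(y)\ge2^{-(c_\eps+\eps)n}\}
\]
contains $x$ and has at most $2^{(c_\eps+2\eps)n}$ members. The list depends only on $a(x)$. Under $\gamma$, the probability that it is this small, contains $x$, and has $\pi(x)<2^{-(c_\eps+3\eps)n}$ is therefore at most $2^{-\eps n}$. In case (b), the law of $x$ has density at most $2^{o(n)}$ with respect to $\gamma$, so w.h.p.
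\begin{equation}\label{lower}
\pi(x)\ge2^{-(c_\eps+3\eps)n}.
\end{equation}

There are at most $2^{n+1}$ factors, so $\gamma\{\pi(x)\le2^{-tn}\}\le2^{n+1-tn}$. Thus $-\frac1n\log_2\pi(x)$ is uniformly integrable under $\gamma$. By (\ref{upper}) and (\ref{lower}), every limit point of its mean is within $3\eps$ of $c_\eps$. As $\eps$ is arbitrary, the limit $\cs$ exists, and (a) and (b) follow.

\emph{Bounds on $\cs$.} Real zeros are not good, so w.h.p.\ there are at most $2^{(1+\eps_K)n/2+1}$ factors. This gives $\cs\le1/2$.

Finally, fix $K$ with $\eps_K<1/2$. W.h.p.\ there are at least $n/4$ $K$-good points in the upper half disc. By (\ref{row}), at least $n/8$ of them satisfy $\sum_{\omega\ne\zeta}G(\zeta,\omega)\le8C_K$. Changing the membership in $T(x)$ of any $j$ of these, together with their conjugates, multiplies the weight in Lemma \ref{post} by at least $e^{-16C_Kj}$. Summing over all such changes gives
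\[
\pi(x)\le(1+e^{-16C_K})^{-n/8}\qquad\text{w.h.p.},
\]
and hence $\cs>0$. \qed

\end{document}
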